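# The Second-Order Distortion of Gaussian Source–Channel Coding, with and without Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian vector in $\mathbb R^N$ is sent as about $rN$ real coefficients under an average power constraint. Each coefficient is corrupted by Gaussian noise and erased independently with probability $p$. Fix $r$, $p$ and the signal-to-noise ratio, with either $p=0$ and $r>1$, or $0<p<1$ and $r>0$. We show that the least mean-squared error over all codes exceeds Shannon's limit by an explicit constant times $(1+o(1))\sqrt{\log N/N}$. Without erasures, the constant is attained by expanding the quantization error in a tight frame selected by the quantizer index. This strictly beats every code whose transmitted vector can be recovered by the receiver. With erasures the advantage disappears, and a quantizer followed by a channel code attains the constant. The lower bounds rest on a structure theorem: a nearly optimal encoder is approximately affine on the posterior distribution of the source.

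## 1. INTRODUCTION

Goyal, Kovačević and Kelner [1] compared two ways to protect a real vector against noise and erasures. One expands the vector in a frame. The other, which they call classical, quantizes it and applies a channel code. They showed that tight frames are the best uniform frames for zero or one erasure. Behind the comparison lies a larger question: among *all* encoders, how small can the error be, and do frames have any part in attaining it?

We answer this question to second order for the additive noise model of [1] in its Gaussian case. Let $X\sim\mathcal N(0,I_N)$ and $M=\lceil rN\rceil$. An encoder is a measurable map $f:\mathbb R^N\to\mathbb R^M$ with $E|f(X)|^2\le\gamma M$. Each index belongs to the received set $S$ independently with probability $\alpha=1-p$. The output $Y$ consists of $S$ and the numbers
$$Y_i=f_i(X)+Z_i,\qquad i\in S,$$
where $Z\sim\mathcal N(0,I_M)$ and $X,Z,S$ are independent. A decoder $g$ has mean-squared error (MSE) $N^{-1}E|X-g(Y)|^2$. Let $D_N$ be the infimum over all $f$ and $g$. By Shannon's theorem, $D_N\to D_\infty=(1+\gamma)^{-\alpha r}$.

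Logarithms are natural. Put
$$u=\frac1{1+\gamma},\quad \theta=1-u,\quad C=\tfrac12\log(1+\gamma),\quad a=r\gamma,\quad w=\frac1{1+a},\quad \beta=1-w,$$
and define
$$V_{\rm fr}=\tfrac12(r-1)\theta^2+(a+\tfrac12)(u-w)^2,\qquad V_{\rm cl}(p)=r\alpha\Big[\tfrac12(1-u^2)+p\big(C^2+\tfrac12\theta^2\big)\Big].$$

**THEOREM 1.1.** *Fix $\gamma>0$. As $N\to\infty$,*
$$D_N=D_\infty+\big(2D_\infty\sqrt V+o(1)\big)\sqrt{\frac{\log N}{N}},\tag{1}$$
*where*

*(i) $V=V_{\rm fr}$ if $p=0$ and $r>1$;*

*(ii) $V=V_{\rm cl}(p)$ if $0<p<1$ and $r>0$.*

A direct calculation gives $V_{\rm fr}=V_{\rm cl}(0)-u\beta-\beta^2/2$. For $r>1$ the constant is therefore discontinuous at $p=0$. Theorem 5.2 shows that a classical system cannot improve on $V_{\rm cl}(0)$, so it is strictly suboptimal in case (i).

**EXAMPLE 1.2.** Let $r=2$, $\gamma=1$ and $p=0$. Then $D_\infty=1/4$, $V_{\rm fr}=7/36$ and $V_{\rm cl}(0)=3/4$. The coefficient of $\sqrt{\log N/N}$ is about $0.220$ for the best code and $0.433$ for the best classical system.

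The rate of convergence to Shannon's limit was studied by Pilc [2] and, for Gaussian sources, by Wyner [3]. They obtained upper bounds of order $\sqrt{\log N/N}$. Kochman, Ordentlich and Polyanskiy [4] proved a lower bound of order $N^{-1/2}$ for a binary source and channel with bandwidth expansion, and left the true order open. We use their idea that a good code must also work on slightly perturbed channels. To our knowledge, no published lower bound reaches the order in (1). When $r=1$ and $p=0$, uncoded transmission gives $D_N=D_\infty$ [5]. The probability of excess distortion is a different criterion, treated in [6, 7].

Sending a quantization error in analog form is a standard hybrid technique [8, 9], and carrying a message in the choice of a subspace is familiar from noncoherent communication [10]. The code for case (i) combines the two. The number $V_{\rm cl}(p)/r$ is the known dispersion of the channel [11].

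Section 2 constructs the two codes. Section 3 describes the structure of nearly optimal codes. Section 4 proves the lower bound without erasures, and Section 5 adds erasures. The longer proofs are in the Appendix. We write $\omega_N=\sqrt{\log N/N}$ and treat $rN$ as an integer, since rounding changes $D_\infty$ and $V$ by $O(1/N)$.

## 2. TWO CODES

### 2.1. The Quantizer

Both codes start from the following standard fact; compare [3].

**PROPERTY 2.1.** *For $R$ in a compact subset of $(0,\infty)$, there are $\lceil e^{NR}\rceil$ points $q_j$ of norm at most $\sqrt N$ with $E\min_j|X-q_j|^2\le Ne^{-2R}+O(\log N)$.*

*Proof.* Let $\kappa=e^{-2R}N^{3/N}$ and draw the points uniformly on the sphere of radius $\sqrt{N(1-\kappa)}$. A cap of angular radius $\arcsin\sqrt\kappa$ has relative measure at least a constant times $\kappa^{N/2}/\sqrt N$. So, except with exponentially small probability, some point is within this angle of $X$. Since $E|X|\ge\sqrt{N-1}$, the mean squared distance is at most $N\kappa+O(1)$. ■

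Let $j(X)$ be the index of the nearest point. In both codes the squared error is $O(N+|X|^2+|Z|^2)$. Hence misidentifying $j(X)$ with probability $o(N^{-1/2})$ adds only $o(N^{-1/2})$ to the MSE.

We also use Chernoff's bound in the following form. Suppose $NT$ is a sum of $O(N)$ independent subexponential variables, drawn from finitely many fixed laws, and $\operatorname{Var}T=V/N$ with $V>0$. Then for each $\delta>0$,
$$\Pr\{T<ET-(1+\delta)\sqrt V\,\omega_N\}=o(N^{-1/2}).\tag{2}$$

### 2.2. The Frame Code

**THEOREM 2.2.** *If $p=0$ and $r>1$, then $D_N\le D_\infty+(2D_\infty\sqrt{V_{\rm fr}}+o(1))\omega_N$.*

*Proof.* For each $j$, independently draw a uniformly distributed $M\times N$ matrix $F_j$ with $F_j^{\mathsf T}F_j=I_N$. Its rows form a tight frame. With $j=j(X)$ and $v=X-q_j$, send
$$f(X)=\sqrt{aN}\,F_jv/|v|.$$
The decoder chooses the index $\hat\jmath$ that maximizes $|F_{\hat\jmath}^{\mathsf T}Y|$, and outputs $q_{\hat\jmath}+\lambda F_{\hat\jmath}^{\mathsf T}Y$.

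If the decoder were told $j$, the best constant $\lambda$ would give total squared error
$$E|v|^2-\beta(E|v|)^2\le wE|v|^2+1.\tag{3}$$
Here we used $\operatorname{Var}|v|\le1$, which holds because $|v|$ is a 1-Lipschitz function of $X$.

Let $NA$ and $NB$ be the energies of $Y$ orthogonal to and within the range of $F_j$. They are independent, $NA$ is $\chi^2_{M-N}$, and $NB$ is distributed as $\sum_{i\le N}(\sqrt a+Z_i)^2$. When $A/(A+B)<1-1/r$, the tail bound for random projections [12, Lemma 2.2] shows that a given wrong index beats $j$ with conditional probability at most $e^{-N\Psi}$, where
$$\Psi(A,B)=\frac r2\log\frac{A+B}r-\frac{r-1}2\log\frac A{r-1}-\frac12\log B.$$

The condition holds near the mean $(r-1,1+a)$. At the mean, $\Psi$ equals $R_0=rC+\frac12\log w>0$ and has gradient $(-\theta/2,(u-w)/2)$. Its linearization therefore has variance
$$N^{-1}\big[2(r-1)\theta^2/4+(2+4a)(u-w)^2/4\big]=V_{\rm fr}/N.$$
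The remainder is $O(\log^2N/N)$ with probability $1-o(N^{-1/2})$.

Take $R=R_0-(1+2\delta)\sqrt{V_{\rm fr}}\,\omega_N$. By (2) and a union bound, $\Pr\{\hat\jmath\ne j\}=o(N^{-1/2})$. By (3), some choice of frames has MSE at most $we^{-2R}+o(\omega_N)$. Since $we^{-2R_0}=D_\infty$ and $\delta$ is arbitrary, the result follows. ■

### 2.3. The Classical Code

**THEOREM 2.3.** *If $0\le p<1$ and $r>0$, then $D_N\le D_\infty+(2D_\infty\sqrt{V_{\rm cl}(p)}+o(1))\omega_N$.*

*Proof.* Assign to each index an independent $\mathcal N(0,\gamma I_M)$ codeword, conditioned to have energy in $[\gamma M-\sqrt M,\gamma M]$. This event has probability bounded away from zero. Decode by maximizing
$$\imath(f;Y)=\sum_{i\in S}\Big[C+\tfrac u2Y_i^2-\tfrac12(Y_i-f_i)^2\Big]\tag{4}$$
over the codewords $f$, and output the corresponding $q_j$.

For a wrong codeword, $E[e^{\imath}\mid Y]=O(1)$. For the correct one, subtracting $\frac{\alpha u}2\sum_{i\le M}(f_i^2-\gamma)$ changes $\imath$ by $O(\sqrt N)$. Without the conditioning, the result is a sum of $M$ independent, identically distributed terms of mean $\alpha C$ and variance $V_{\rm cl}(p)/r$. By (2) and Markov's inequality, the rate
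$$R=\alpha rC-(1+2\delta)\sqrt{V_{\rm cl}(p)}\,\omega_N$$
has error probability $o(N^{-1/2})$. The MSE is at most $e^{-2R}+o(\omega_N)$. ■

## 3. NEARLY OPTIMAL CODES

### 3.1. Gaussian Fundamentals

Write $\|V\|^2=E|V|^2$ and $\operatorname{mmse}(V|T)=\|V-E[V|T]\|^2$. The symbol $\mathrm{KL}(V|T\,\|\,G)$ denotes the relative entropy of the conditional law of $V$ given $T$ with respect to $G$, averaged over $T$. The law $G$ may depend on $T$. We use four known facts.

**(G1)** The quadratic transport distance satisfies $W_2^2(\mu,\mathcal N(b,sI))\le2s\,\mathrm{KL}(\mu\|\mathcal N(b,sI))$ [13].

**(G2)** For $0<c<1$ and an independent standard Gaussian $\xi$, replacing $V$ by $\sqrt c\,V+\sqrt{1-c}\,\xi$ multiplies its relative entropy with respect to $\mathcal N(0,I)$ by at most $c$. This is the integrated logarithmic Sobolev inequality [14].

**(G3)** Let $G=\mathcal N(0,I)$, and let $G_c$ be the law of two standard Gaussian vectors with cross-covariance $cI$, $0\le c<1$. Any laws $\mu_0,\mu_1$ have a coupling $\pi$ with
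$$\mathrm{KL}(\pi\|G_c)\le\frac{\mathrm{KL}(\mu_0\|G)+\mathrm{KL}(\mu_1\|G)}{1-c}.$$
Indeed, by convex duality the minimum over couplings equals
$$\sup_{\phi,\psi}\Big\{\int\phi\,d\mu_0+\int\psi\,d\mu_1-\log\int e^{\phi(x)+\psi(x')}dG_c\Big\}.$$
Borell's reverse hypercontractivity [15] bounds the last integral below by $\|e^\phi\|_{L^{1-c}(G)}\|e^\psi\|_{L^{1-c}(G)}$. The variational formula for relative entropy finishes the argument. When the minimum is finite, the minimizer is unique and depends measurably on $(\mu_0,\mu_1)$.

**(G4)** If $U=\sqrt\sigma\,V+\xi$, with $\xi$ standard Gaussian and independent of $(V,T)$, then [16]
$$\tfrac\sigma2\operatorname{mmse}(V|T,U)\le I(V;U|T)\le\tfrac\sigma2\operatorname{mmse}(V|T).$$
For scalar $V$ and $\sigma=1$, Stam's inequality [17] and convexity give $I(V;U|T)\ge-\frac12\log(1-\operatorname{mmse}(V|T,U))$.

The chain rule and (G1) give an inequality that we use repeatedly. For any $V,T,U$ and any function $b$,
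$$\|E[V|T,U]-b(T)\|^2\le2\,\mathrm{KL}\big(V|T\,\|\,\mathcal N(b(T),I)\big)+2I(V;U|T).\tag{5}$$

### 3.2. The Backward Channel

Call a sequence of codes *nearly optimal* if its MSE $D$ is at most $D_\infty+O(\omega_N)$. By passing to subsequences, it suffices to prove the lower bounds for such sequences. We may assume $|g|\le2\sqrt N$, because projecting onto this ball costs exponentially little.

Let $P$ be the law of $(X,Y)$. Define a second law $Q$ backward: $S$ has its true law, the received $Y_i$ are independent $\mathcal N(0,1+\gamma)$, and $X$ given $Y$ is $\mathcal N(g(Y),D_\infty I)$. Then
$$L:=\log\frac{dP}{dQ}=\frac{|X-g(Y)|^2}{2D_\infty}-\frac{|X|^2}2+\imath(f(X);Y)-\alpha MC.$$
Taking expectations and using the power constraint,
$$\mathrm{KL}(P\|Q)\le\frac{N(D-D_\infty)}{2D_\infty}=O(\sqrt{N\log N}).\tag{6}$$

Call a sequence of laws $P'$ of $(X,Y)$ *admissible* if

- $\mathrm{KL}(P'\|P)=O(\log N)$;
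- $|Y|^2/N$ is uniformly integrable under $P'$;
- $P'(B)\to0$ whenever $P(B)\le N^{-1/2+o(1)}$.

The last condition holds if, for some $\delta>0$, $\log(dP'/dP)\le(\frac12-\delta)\log N$ with $P'$-probability tending to one.

**LEMMA 3.1.** *For a nearly optimal sequence of codes:*

*(a) The empirical law of the $f_i(X)$ tends in probability to $\mathcal N(0,\gamma)$, and $|f(X)|^2/M\to\gamma$ in $L^1$. For a uniformly random index $i$, the variables $f_i(X)^2$ are uniformly integrable.*

*(b) If $P'$ is admissible, then $\mathrm{KL}(P'\|Q)=o(N)$.*

*Proof.* (a) Under $Q$, the average $M^{-1}\sum_{j\in S}e^{\mathrm itY_j}$ concentrates exponentially at $\alpha e^{-(1+\gamma)t^2/2}$. By (6), it converges to this value in $P$-probability. Given $X$, it concentrates at $\alpha e^{-t^2/2}M^{-1}\sum_je^{\mathrm itf_j(X)}$. This proves the first claim. The others follow because the limit law already uses all the allowed power.

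(b) Since $E_PL_+\le\mathrm{KL}(P\|Q)+1$, we have $P\{L>N/\log N\}\le N^{-1/2+o(1)}$. Hence $L_+/N\to0$ in $P'$-probability. Also $L_+=O(N+|X|^2+|Y|^2)$, and $|X|^2/N$ is uniformly integrable under $P'$ by (G1). Thus $\mathrm{KL}(P'\|Q)=\mathrm{KL}(P'\|P)+E_{P'}L=o(N)$. ■

### 3.3. Local Linearity

Under an admissible law, both conditional distributions are nearly Gaussian. After dividing $X$ and $g$ by $\sqrt{D_\infty}$, we have
$$\mathrm{KL}\big(X|Y\,\|\,\mathcal N(g(Y),I)\big)=o(N),\qquad \mathrm{KL}\big(Y|X\,\|\,\mathcal N(f(X),I)\big)=o(N).\tag{7}$$
We make this rescaling whenever we apply the results of this subsection. With erasures, (7) and its consequences are read conditionally on $S$ and then averaged, with $f$ replaced by its received part $f_S$.

Exactly Gaussian conditionals with constant covariances force a jointly Gaussian law; see [18]. Under (7) this conclusion fails, as the codes of Section 2 show. A local version survives. The first step is that the posterior mean of the codeword is stable.

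**LEMMA 3.2.** *Let $Y$ be a function of a random element $T$. Suppose the random vectors $X^0,X^1\in\mathbb R^N$ satisfy, for $j=0,1$,*
$$\mathrm{KL}\big(X^j|T\,\|\,\mathcal N(g(Y),I)\big)\le\varepsilon N,\qquad\mathrm{KL}\big(Y|X^j\,\|\,\mathcal N(f(X^j),I)\big)\le\varepsilon N.$$
*Then $\|E[f(X^0)-f(X^1)\mid T]\|^2\le K(\sqrt\varepsilon+\varepsilon)N$ for an absolute constant $K$.*

*Proof.* See Appendix A.1. ■

Assume (7), and let $U$ be a further observation with $I(X;U|Y)\le\delta N$, $\delta\le1$. Apply the lemma with $T=(Y,U)$, $X^0=X$, and $X^1$ drawn afresh from the law of $X$ given $Y$. This yields
$$\operatorname{mmse}(f(X)|Y)\le\operatorname{mmse}(f(X)|Y,U)+2K\sqrt\delta\,N+o(N).\tag{8}$$

As in Ozarow's converse [19], we introduce a noisy copy of the source. For $0<c<1$ let $X^{(c)}=X+\sqrt{(1-c)/c}\;\xi$, with $\xi$ standard Gaussian and independent of everything else. For any $U$,
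$$(1-c)\,I(X;U|Y)\le I(X;U|Y,X^{(c)})+o(N).\tag{9}$$
To see this, note that $I(X;U|Y)-I(X;U|Y,X^{(c)})=I(X^{(c)};U|Y)$. This is at most $\mathrm{KL}(X^{(c)}|Y,U\,\|\,\mathcal N(g(Y),I/c))$, which by (G2) and (7) is at most $cI(X;U|Y)+o(N)$.

The structure theorem allows small perturbations of the noise that depend on the source. These are needed in Section 4.

**THEOREM 3.3.** *For each $N$, let $X\in\mathbb R^N$ have a density bounded by a multiple of a Gaussian density. Let*
$$Y=(1+s(X))f(X)+(I+A(X))Z$$
*have dimension $O(N)$, where $Z$ is standard Gaussian and independent of $X$, $A(X)$ is symmetric, and $\|f(X)\|^2=O(N)$. Suppose that for some function $g$ and positive numbers $\varepsilon=\varepsilon_N\to0$,*
$$|s|\le\varepsilon,\qquad|A|_{\rm op}\le\varepsilon,\qquad\mathrm{KL}\big(X|Y\,\|\,\mathcal N(g(Y),I)\big)\le\varepsilon N.$$
*Let $X_1$ be a conditionally independent copy of $X$ given $Y$. Put*
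$$m(Y)=E[f(X)|Y],\qquad e_1=f(X_1)-m(Y),\qquad W_1=X_1-E[X|Y].$$

*(a) There is a matrix function $J$ with $|J|_{\rm op}\le\varepsilon^{-1/4}$ such that $\|e_1-J(X)^{\mathsf T}W_1\|^2=o(N)$.*

*(b) If a matrix function $H$ has operator norm $O(1)$, then $E\langle m(Y),H(X)Z\rangle=E\langle e_1,H(X)e_1\rangle+o(N)$.*

*Proof.* See Appendix A.2. ■

Thus the receiver's uncertainty about the codeword is essentially confined to a subspace of dimension $N$. That subspace depends on the source but not on the noise.

## 4. THE LOWER BOUND WITHOUT ERASURES

**THEOREM 4.1.** *If $p=0$ and $r>1$, then $D_N\ge D_\infty+(2D_\infty\sqrt{V_{\rm fr}}-o(1))\omega_N$.*

The proof perturbs the noise so as to decrease $\ell=\log(dP_Y/dQ_Y)$. Theorem 3.3 shows that $\ell$ can be decreased at a definite rate for as long as the perturbation is admissible. Since the mean of $\ell$ cannot become very negative, it must have been large at the start.

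*Proof.* Take a nearly optimal sequence, and fix $0<V'<V_{\rm fr}$ and $0<\delta<1$. With $m_P(y)=E_P[f(X)|Y=y]$,
$$\nabla\ell(y)=m_P(y)-\theta y.\tag{10}$$
For a fixed code this gradient grows at most linearly in $|y|$.

*Choice of the perturbation.* For $\zeta=(s,A)$, with $s$ real and $A$ a symmetric $M\times M$ matrix, define a norm and a function by
$$[\zeta]=\max\Big\{\sqrt{aNs^2+2|A|_F^2},\ N^{1/4}|A|_{\rm op}\Big\},\qquad\Lambda_x(\zeta)=E\,\ell\big((1+s)f(x)+(I+A)Z\big).$$
By Lemma 3.1(a), there is a set $\mathcal T$ of probability $1-o(1)$ on which $|f(x)|^2=aN+o(N)$ uniformly. Put $\rho=\sqrt{(1-\delta)\log N}$. For $x\in\mathcal T$, choose measurably a minimizer $\zeta(x)$ of
$$\Lambda_x(\zeta)+\sqrt{V'N}\,[\zeta]\qquad\text{over }[\zeta]\le\rho.$$
Set $\zeta(x)=0$ outside $\mathcal T$. Let $\bar P$ be the law of $(X,Y)$ when the channel is perturbed by $\zeta(X)$.

Given $X=x$, the variable $\log(d\bar P/dP)$ has mean
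$$(1+o(1))\big(\tfrac12s^2|f(x)|^2+|A|_F^2\big)\le\big(\tfrac12+o(1)\big)\rho^2$$
and variance $O(\log N)$ under $\bar P$. So $\bar P$ is admissible. Moreover,
$$E_{\bar P}\,\ell=\mathrm{KL}(\bar P_Y\|Q_Y)-\mathrm{KL}(\bar P_Y\|P_Y)\ge-O(\log N).$$
Comparing $\zeta(x)$ with $0$ and averaging gives
$$\mathrm{KL}(P\|Q)\ge E_P\,\ell\ge\sqrt{V'N}\;E[\zeta(X)]-O(\log N),\tag{11}$$
where $E[\zeta(X)]$ is the expected norm.

We claim that $[\zeta(X)]=\rho$ with probability tending to one. The theorem then follows from (6) and (11), on letting $V'\uparrow V_{\rm fr}$ and $\delta\downarrow0$.

*Structure at interior minimizers.* Suppose instead that, along a subsequence, the event $\{X\in\mathcal T,\ [\zeta(X)]<\rho\}$ has probability bounded below. Let $P'$ be $\bar P$ conditioned on this event. It is admissible. All expectations below are under $P'$, and $m(Y)=E_{P'}[f(X)|Y]$.

Let $P''$ have the $Y$-marginal of $P'$ and the conditional law $P_{X|Y}$. It too is admissible. Indeed, $\mathrm{KL}(P''\|P)\le\mathrm{KL}(P'\|P)$, and if $P(B)\le N^{-1/2+o(1)}$, then the event $\{P(B|Y)>1/\log N\}$ obeys a bound of the same form. Lemma 3.1(b) and Lemma 3.2, with $T=Y$, now give
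$$\|m_P(Y)-m(Y)\|^2=o(N).\tag{12}$$

Apply Theorem 3.3 to $P'$. Let $\Pi(x)$ be an orthogonal projection of rank $N$ whose range contains that of $J(x)^{\mathsf T}$. Write $e=f(X)-m(Y)$ and $\|e\|^2=kN$. By part (a), $\|(I-\Pi(X))e_1\|^2=o(N)$. By part (b),
$$E\langle m(Y),\Pi Z\rangle=kN+o(N),\qquad E\langle m(Y),(I-\Pi)Z\rangle=o(N).\tag{13}$$

The vectors $f(X)$ and $\Pi Z$ are orthogonal in $L^2$, with squared norms $aN+o(N)$ and $N$. Their inner products with $e$ are $kN$ and $-kN+o(N)$. Bessel's inequality gives $k\ge k^2/a+k^2-o(1)$, and hence
$$k\le\beta+o(1).\tag{14}$$

*The contradiction.* Consider the direction
$$\zeta'(x)=\big(u-w,\ \tfrac12(\beta\Pi(x)-\theta I)\big).$$
Since $\beta-\theta=u-w$, we have $[\zeta']=\sqrt{V_{\rm fr}N}$ for large $N$. At an interior minimizer, the derivative of $\Lambda_x$ in this direction is at most $\sqrt{V'N}\,[\zeta']=N\sqrt{V'V_{\rm fr}}$.

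On the other hand, $\|Y-f(X)-Z\|^2=o(N)$. By (10), (12) and (13), the average of this derivative is, up to $o(N)$,
$$N\Big[(u-w)(ua-k)+\tfrac12(u-w)(k-\theta)+\tfrac12(r-1)\theta^2\Big]=N\Big[V_{\rm fr}+\tfrac12(u-w)(\beta-k)\Big].$$
As $r>1$, we have $u>w$. By (14), the average is at least $NV_{\rm fr}-o(N)$. This contradicts $V'<V_{\rm fr}$ and proves the claim. ■

Theorems 2.2 and 4.1 prove Theorem 1.1(i).

## 5. ADDING ERASURES

### 5.1. Effect of Erasures on the Structure of a Code

Call a sequence of codes *decodable* if
$$\operatorname{mmse}(f_S(X)|Y)=o(N).$$
A classical system with codeword energies $O(N)$ and vanishing probability of channel decoding error is decodable. The frame code is not.

The frame code works because a tight frame leaves the same uncertainty in every direction, as (7) requires. A uniform frame in dimension greater than one cannot remain tight under all erasure patterns of a given size [1, Theorem 4.3]. The next result is a counterpart for nonlinear codes.

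**THEOREM 5.1.** *If $0<p<1$, every nearly optimal sequence of codes is decodable.*

*Proof.* See Appendix A.3. ■

### 5.2. The MSE of Decodable Codes

**THEOREM 5.2.** *If $0\le p<1$ and $r>0$, every decodable sequence of codes has MSE at least $D_\infty+(2D_\infty\sqrt{V_{\rm cl}(p)}-o(1))\omega_N$.*

*Proof.* See Appendix A.4. ■

Theorems 2.3, 5.1 and 5.2 prove Theorem 1.1(ii). For $p=0$ and $r>1$, Theorem 5.2 shows that the frame code has a strictly smaller second-order term than every decodable sequence.

## 6. CONCLUDING COMMENTS

In the Gaussian model, the comparison begun in [1] has an exact second-order answer. Without erasures and with $r>1$, the optimal constant is attained by using a quantizer and a family of tight frames together. With any fixed positive probability of independent erasures, it is attained by the classical system.

The noise here is Gaussian and outside the encoder's control. The results do not cover a noiseless digital erasure channel, or erasures of large packets. The case $p=0$, $r<1$ is also not settled here. It would be interesting to find the scale $p=p_N\to0$ on which $V_{\rm fr}$ gives way to $V_{\rm cl}(0)$.

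## APPENDIX

### A.1. Proof of Lemma 3.2

Only the two conditional laws given $T$ matter, so we may choose their coupling. Put $1-c=\min(\sqrt\varepsilon,1)$ and $W^j=X^j-g(Y)$. Given $T$, couple $W^0$ and $W^1$ as in (G3). By the chain rule,
$$\mathrm{KL}\big(X^1|T,X^0\,\big\|\,\mathcal N(X^0-(1-c)W^0,(1-c^2)I)\big)\le\frac{2\varepsilon N}{1-c}.$$

For any law $\mu$, expanding the Gaussian densities and using (G1) gives
$$\mathrm{KL}(\mu\|\mathcal N(b',sI))\le2\,\mathrm{KL}(\mu\|\mathcal N(b,sI))+|b-b'|^2/s.$$
Use this to move the center to $X^0$, so that the reference law no longer involves $T$. By (G1), $\|W^0\|^2\le2N+4\varepsilon N$. Therefore
$$I(T;X^1|X^0)\le\frac{4\varepsilon N}{1-c}+(1-c)\|W^0\|^2=O(\sqrt\varepsilon+\varepsilon)N.$$

By (5), $\|E[Y|X^0,X^1]-f(X^0)\|^2=O(\sqrt\varepsilon+\varepsilon)N$. The same holds with $f(X^1)$, by symmetry. The triangle inequality bounds $\|f(X^0)-f(X^1)\|$, and conditioning on $T$ finishes the proof.

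### A.2. Proof of Theorem 3.3

Replacing $g$ by $E[X|Y]$ can only decrease the relative entropy in the hypothesis, so assume $g(Y)=E[X|Y]$. Both conditions in (7) hold. Write $kN=\|e_1\|^2$; then $k=O(1)$.

Given $X$, expand $g(Y)$ in Hermite polynomials of $Z$:
$$g(Y)=\bar g(X)+J_0(X)Z+g_{\ge2},\qquad\nu=\|g_{\ge2}\|^2.$$
Let $J$ be $J_0$ with all singular values above $\varepsilon^{-1/4}$ set to zero. For fixed $c\in(0,1)$, put $\lambda=(1-c)/(1+c)$. We bound $k$ from below by moving the output and from above by moving the source.

*Step 1: Moving the output.* Form $Y'$ like $Y$, but with noise $cZ+\sqrt{1-c^2}\,Z'$ for an independent copy $Z'$. Compare its law given $(X,Y)$ with $\mathcal N(cY+(1-c)m(Y),(1-c^2)I)$. This gives
$$I(X;Y'|Y)\le\tfrac12\lambda kN+o(N).$$
By (5), $\|E[X|Y,Y']-g(Y)\|^2\le\lambda kN+o(N)$. Since $Y$ and $Y'$ are exchangeable given $X$,
$$\|g(Y)-g(Y')\|^2\le4\lambda kN+o(N).$$
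The Hermite expansion bounds the left side below by $2(1-c)E|J_0|_F^2+2(1-c^2)\nu$. Dividing by $2(1-c)$, and letting $c\uparrow1$ after $N\to\infty$, gives
$$E|J_0|_F^2+2\nu\le kN+o(N).\tag{A.1}$$

*Step 2: Moving the source.* Draw $X'$ afresh from the law of $X$ given $(Y,X^{(c)})$. If the law of $X$ given $Y$ were exactly $\mathcal N(g(Y),I)$, the law of $X'$ given $(X,Y)$ would be
$$G'=\mathcal N\big(cX+(1-c)g(Y),(1-c^2)I\big).$$
The chain rule applied to $(X,X^{(c)},X')$ shows that $\mathrm{KL}(X'|X,Y\,\|\,G')\le2\varepsilon N$.

Let $\Gamma(X)=\operatorname{Cov}(g(Y)|X)$. By (A.1), $E\operatorname{tr}\Gamma=O(N)$. The law
$$G=\mathcal N\big(cX+(1-c)\bar g(X),(1-c^2)(I+\lambda\Gamma)\big)$$
depends only on $X$, and $E\,\mathrm{KL}(G'\|G)=\frac12E\log\det(I+\lambda\Gamma)$.

The function $\log(dG'/dG)$ is quadratic. Its Hessian is bounded by $(1-c^2)^{-1}$, and its gradient has mean square $O(N)$ under $G'$. By (G1), its expectation at $X'$ differs by $o(N)$ from its expectation under $G'$. Hence
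$$I(Y;X'|X)\le\mathrm{KL}(X'|X,Y\,\|\,G)\le\tfrac12E\log\det(I+\lambda\Gamma)+o(N).$$

Now $\Gamma=J_0J_0^{\mathsf T}+\operatorname{Cov}(g_{\ge2}|X)$. Since $\log(1+\lambda t)/t\to0$ as $t\to\infty$, the discarded singular values contribute $o(N)$. Thus
$$E\log\det(I+\lambda\Gamma)\le\lambda\big(E|J|_F^2+\nu\big)+o(N).$$
Apply (5) to $E[Y|X,X']-f(X)$, and use the exchangeability of $X$ and $X'$ given $Y$. This gives
$$2\operatorname{mmse}(f(X)|Y,X^{(c)})=\|f(X)-f(X')\|^2\le4\lambda\big(E|J|_F^2+\nu\big)+o(N).\tag{A.2}$$

*Step 3: Removing the noisy copy.* Let $U=\sqrt\sigma f(X)+Z''$, with fresh standard Gaussian noise and small fixed $\sigma>0$. By (G4), $I(X;U|Y)=O(\sigma)N$. Combining (G4), (8) and (9),
$$(1-c)\tfrac\sigma2\big(k-O(\sqrt\sigma)\big)N\le\tfrac\sigma2\operatorname{mmse}(f(X)|Y,X^{(c)})+o(N).$$
Insert (A.2). Letting $\sigma\downarrow0$ and $c\uparrow1$ after $N\to\infty$ gives $kN\le E|J|_F^2+\nu+o(N)$. Together with (A.1), this forces
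$$\nu=o(N),\qquad E|J|_F^2=kN+o(N).\tag{A.3}$$

*Step 4: Integration by parts.* Put $F(X,Y)=Y-(I+A(X))^{-1}Z$. The gradient in $y$ of the conditional log-density of $Y$ given $X$ is $F-y$. So, for $\phi(X)=X$ or $\phi(X)=f(X)$,
$$\nabla_yE[\phi(X)|Y=y]=\operatorname{Cov}(\phi(X),F\mid Y=y).$$
These posterior moments grow at most polynomially in $y$. Gaussian integration by parts in $Z$ gives, for a bounded matrix function $H$,
$$E\big\langle E[\phi(X)|Y],H(X)Z\big\rangle=E\big\langle\phi(X_1)-E[\phi(X)|Y],\ H(X)(I+A(X))(F(X_1,Y)-m(Y))\big\rangle.$$
Since $\|F-f(X)\|=O(\varepsilon\sqrt N)$, the second argument on the right may be replaced by $H(X)e_1$, with error $O(\varepsilon N\sup|H|_{\rm op})$. Taking $\phi=f$ proves (b).

Taking $\phi(X)=X$ and $H=J$ gives
$$E\langle J(X)^{\mathsf T}W_1,e_1\rangle=E|J|_F^2+o(N).$$
By (G1), conditionally on $(X,Y)$, the vector $W_1$ can be coupled to a standard Gaussian with overall mean squared error at most $2\varepsilon N$. Therefore $\|J(X)^{\mathsf T}W_1\|^2=E|J|_F^2+o(N)$. Expanding the square and using (A.3) proves (a).

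### A.3. Proof of Theorem 5.1

Put $\bar k=\operatorname{mmse}(f_S(X)|Y)/(\alpha M)$, which lies in $[0,1]$. Pass to a subsequence on which $\bar k\to k_*$. We must show that $k_*=0$.

*Step 1: The posterior of a received coefficient.* By (6), there is $\varepsilon\to0$ such that Theorem 3.3 applies, with $s=0$ and $A=0$, to a family of patterns $S$ of probability $1-o(1)$. Its conclusion is uniform over this family, as one sees by applying it to the worst pattern.

For these patterns let $B(Y)=E[J(X)^{\mathsf T}|Y]$. For the others let $B=0$; they contribute $o(N)$ below, because the conditional mmse is at most $M$. Jensen's inequality gives
$$\big\|f_S(X)-m(Y)-B(Y)(X-E[X|Y])\big\|^2=o(N).$$

Let $\kappa_i$ be the squared norm of row $i$ of $B(Y)$. Given $(Y,X^{(c)})$, the source is on average within relative entropy $\varepsilon N$ of a Gaussian with covariance $(1-c)I$, for each pattern in the family. Use (G1) and $|B|_{\rm op}\le\varepsilon^{-1/4}$. For a uniformly random index $i$, conditioned on $i\in S$, the posterior law of $f_i(X)$ is then at mean squared $W_2$-distance $o(1)$ from a Gaussian of variance $(1-c)\kappa_i$.

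This also holds for $c=0$, meaning that $X^{(c)}$ is absent. In particular $E\kappa_i\to k_*$.

*Step 2: The information in one coefficient.* Let $Y_{-i}$ be the output with position $i$ omitted, and let $\mu$ be the law of $f_i(X)$ given $(Y_{-i},X^{(c)})$. The posterior of Step 1 is proportional to
$$e^{-(Y_i-t)^2/2}\,\mu(dt),\tag{A.4}$$
and after normalization it is weakly continuous in $(\mu,Y_i)$.

The power constraint makes the tuple $(\mu,\int t^2d\mu,Y_i,\kappa_i)$ tight. Along a further subsequence it converges in law. In the limit, (A.4) is Gaussian with variance $v=(1-c)\kappa$. Since $\mu$ is a probability measure, it follows that $v<1$ and that $\mu$ is Gaussian with variance $v/(1-v)$. The case $c=0$ shows that $\kappa<1$ almost surely, and Fatou's lemma gives $E\kappa\le k_*$.

Let $\mathcal I(\mu)$ be the mutual information of a channel with input law $\mu$ and standard Gaussian noise. This functional is weakly continuous on sets of bounded second moment [20]. The bound $\mathcal I(\mu)\le\frac12\log(1+\int t^2d\mu)$ provides uniform integrability. Hence
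$$\lim E\,\mathcal I(\mu)=-\tfrac12E\log\big(1-(1-c)\kappa\big)\le\frac{(1-c)k_*}{2c}.\tag{A.5}$$

*Step 3: Restoring a few coefficients.* Let $U$ reveal each erased value $f_i(X)+Z_i$ independently with a small fixed probability $\delta$. The outputs are conditionally independent given $X$, so
$$I(X;U|Y,X^{(c)})\le\delta pM\,E\,\mathcal I(\mu).$$

Let $\bar k^+$ be the value of $\bar k$ when the reception probability is $\alpha+\delta p$. By conditional independence, $I(X;U|Y)$ is at least the sum of the informations in the restored coefficients, each conditioned on all other available outputs. Thus (G4) gives
$$I(X;U|Y)\ge-\tfrac12\delta pM\log(1-\bar k^+).$$

Also $\operatorname{mmse}(f_S(X)|Y,U)=\alpha M\bar k^+$ and $I(X;U|Y)\le\delta MC$. So (8) gives $\bar k^+\ge\bar k-O(\sqrt\delta)-o(1)$.

Substitute these bounds and (A.5) into (9), and divide by $\delta pM$. This is where $p>0$ is used. Letting $N\to\infty$ and then $\delta\downarrow0$ yields
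$$-\log(1-k_*)\le k_*/c.$$
This holds for every $c\in(0,1)$, so $k_*=0$.

### A.4. Proof of Theorem 5.2

We may assume that the sequence is nearly optimal. Fix $b>0$ and $0<\delta<1$, and define
$$h(t)=C-\tfrac\theta2+\tfrac u2\min(t^2,b),\qquad v(t)=\alpha\big[p\,h(t)^2+u^2t^2+\tfrac12\theta^2\big].$$
Since $C>\theta/2$, the function $h$ is bounded above and bounded away from zero. It is also Lipschitz. Let $V_b=r\int v\,d\mathcal N(0,\gamma)$, which increases to $V_{\rm cl}(p)$ as $b\to\infty$. Define $\tau>0$ by $\tau^2V_bN=(1-\delta)\log N$.

*Step 1: A worse channel.* Under $P'$, an input $t$ is received with probability $\alpha(1-\tau p\,h(t))$. When received, its output is
$$(1-\tau u)t+(1+\tau\theta/2)Z_i.$$
Call the whole output $Y'$. Given $X$, the variable $\log(dP'/dP)$ has mean $(\frac12+O(\tau))\tau^2\sum_iv(f_i(X))$ and variance $O(\tau^2)(N+|f(X)|^2)$. By Lemma 3.1(a), $P'$ is admissible. Thus (7) holds for $(X,Y')$.

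For input $t$, the mean under $P'$ of one position's contribution to (4) is at most
$$\alpha\big(C-\tfrac\theta2+\tfrac u2t^2\big)-\tau v(t)+O(\tau^2)(1+t^2).$$
Using $Q_Y$ as a reference law for the output, we obtain
$$I(X;Y')\le\mathrm{KL}(P'\|P)+E_{P'}\,\imath\le\alpha MC-(1+o(1))\tau V_bN.\tag{A.6}$$

*Step 2: Recovering the original channel.* Define a further observation $U$ as follows. At each received position, add an independent Gaussian observation that makes up the $O(\tau)$ loss in signal-to-noise ratio. At each erased position with input $t$, reveal $t$ plus standard Gaussian noise with probability
$$\pi(t)=\frac{\alpha\tau h(t)}{1+\alpha\tau h(t)}.$$
The total reception probability is then $\alpha$. So $(Y',U)$ determines an output $Y$ of the original channel, whose received set contains the received set $S'$ of $Y'$.

The function $\pi$ is of exact order $\tau$ and has Lipschitz constant $O(\tau)$. Hence the relative entropy between the laws of one component of $U$ under inputs $t$ and $t'$ is $O(\tau)(t-t')^2$. Taking $t'=E[f_i(X)|Y']$ gives
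$$I(X;U|Y')\le O(\tau)\operatorname{mmse}(f(X)|Y').\tag{A.7}$$
In particular this is $o(N)$. By (8) and decodability,
$$\operatorname{mmse}(f_{S'}(X)|Y')\le\operatorname{mmse}(f_S(X)|Y)+o(N)=o(N).\tag{A.8}$$

*Step 3: The erased coefficients.* Let $\mu$ be the law of $f_i(X)$ given $Y'_{-i}$, and let $t,t'$ be independent draws from $\mu$. Let $W(y|t)\le1$ be the subprobability density of a received value under $P'$. Bayes' formula gives
$$E\big[1_{i\in S'}\operatorname{Var}(f_i(X)|Y')\big]=\tfrac12E\Big[(t-t')^2\int\frac{W(y|t)W(y|t')}{\int W(y|\cdot)\,d\mu}\,dy\Big]\ge c_0E\big[(t-t')^2e^{-(t-t')^2/4}\big],$$
where $c_0>0$ does not depend on $N$.

For a uniformly random $i$, (A.8) and tightness show that $t-t'\to0$ in probability. By the uniform integrability in Lemma 3.1(a), the convergence holds in mean square. Therefore $\operatorname{mmse}(f(X)|Y')=o(N)$, and (A.7) improves to $I(X;U|Y')=o(\tau N)$.

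Finally, the Gaussian rate–distortion bound and (A.6) give
$$\frac N2\log\frac1D\le I(X;Y)\le I(X;Y')+o(\tau N)\le\alpha MC-(1+o(1))\sqrt{(1-\delta)V_bN\log N}.$$
Since $e^{-2\alpha MC/N}=D_\infty$, letting $b\to\infty$ and $\delta\downarrow0$ proves the theorem.
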